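\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}

\title{Augmented Newton Method on Separable Data:\\ Linear Rate and a Sharp Half-Margin Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how good a classifier the \textit{Augmented Newton} method of Morshed \cite{morshed} produces when it minimizes the exponential loss on linearly separable data. The method uses a step size $1/L$ and multiplies its penalty by $c$ at every iteration. The answer depends on $\theta=L\log c$. In the limit of small step size and small initial penalty, the worst-case fraction of the optimal margin is exactly $0$ for $\theta=0$, $1/2$ for $0<\theta<1$, $1$ for $\theta=1$, and $0$ for $\theta>1$. The half-margin guarantee is nonasymptotic, holds under explicit conditions that allow full steps, and is sharp already in the plane. We also show that with a constant penalty the method converges linearly for both the exponential and the logistic loss. Without its momentum term it cannot do better than $1/k$.
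\end{abstract}

\noindent\textbf{Key words.} Augmented Newton Method, Generalized Linear Model, Implicit Bias, Maximum Margin, Heavy Ball Momentum, Hessian-Driven Damping.

\smallskip
\noindent\textbf{AMS subject classifications.} 49M15, 65K05, 68T05, 90C25, 90C30.

\section{Introduction}
This paper concerns the following Generalized Linear Model:
\begin{equation}\label{eq:f}
\min_{x\in\R^n} f(x)=\frac1m\sum_{i=1}^m e^{-a_i^\top x},
\end{equation}
where $a_i$ is the $i$th feature vector multiplied by its label. If the data are linearly separable, $f$ has no minimizer. Every successful algorithm then runs off to infinity, and the classifier that it learns is the direction in which it leaves. We ask what margin this direction has for the Augmented Newton method. We begin with the earlier work on such questions.

\paragraph{Historical developments} The relaxation method of Agmon \cite{agmon} and of Motzkin and Schoenberg \cite{motzkin} solves linear inequalities by projections and reflections. It never moves away from a feasible point, so from the origin it finds a solution of at most twice the least norm. Our factor $1/2$ comes from this Fej\'er argument, which we find to apply to the \emph{steps} of the method. A factor $1/2$ also occurs, for a different reason, in the margin bound of R\"atsch and Warmuth for AdaBoost \cite{ratsch}, and AdaBoost can indeed miss the optimal margin \cite{rudin}. In mechanics, frictionless motion in an exponential potential is known to have an asymptotic velocity \cite{moser,gorni}. This is the model for our linear rate. Friction proportional to the Hessian was studied by Alvarez et al.\ \cite{aabr}. For problems with solutions, Attouch and Svaiter \cite{as} proved convergence of a regularized Newton flow whose regularization decays, roughly, more slowly than $e^{-t}$. That rate corresponds to our critical value $\theta=1$.

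\paragraph{Modern developments} Soudry et al.\ \cite{soudry} proved that gradient descent converges in direction to the maximum margin classifier, with loss of order $1/k$. Normalized steps \cite{jt}, dual acceleration \cite{jst} and rescaling \cite{wmw} reach the same classifier faster, and growing step sizes speed up the decay of the loss \cite{kale}. Heavy ball momentum with a fixed coefficient below one leaves the limit unchanged \cite{wang}. The same was recently shown for normalized mirror descent with a time-varying momentum parameter \cite{nmmd}. Preconditioning can change the limit: natural gradient flow need not maximize the margin \cite{kerekes}, and the bias of Adam depends on its learning rate schedule \cite{gronich}. These results do not cover an inertial method whose only friction is the Hessian, and we know of no margin guarantee for such a method.

\subsection{Augmented Newton Method}
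Let $\bH=\nabla^2f$, $G\succ0$, $L>0$, $\rho_0>0$ and $c\ge1$. By applying the method of multipliers to the Newton system, Morshed \cite{morshed} derived the \textit{Augmented Newton Method} (ANM):
\begin{equation}\label{eq:anm}
x_{k+1}=x_k-\Big(\frac1{\rho_k}G+\bH(x_k)\Big)^{-1}\Big[\frac1L\nabla f(x_k)-\frac1{\rho_k}G(x_k-x_{k-1})\Big],\qquad \rho_{k+1}=c\rho_k .
\end{equation}
We start it at rest, with $x_{-1}=x_0$. Deleting the term in $x_k-x_{k-1}$ gives his \textit{Penalty Newton Method} (PNM). The convergence theorems of \cite{morshed} assume a fixed penalty and the existence of a minimizer.

ANM is a heavy ball method with momentum matrix $\Theta_k=(G+\rho_k\bH(x_k))^{-1}G$. On problem \eqref{eq:f}, two effects compete in this matrix. The growing penalty pushes the method towards Newton's method, while the vanishing Hessian pushes it towards motion without friction. The outcome is decided by
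\[
\theta=L\log c .
\]

\subsection{Contributions}
Our results are as follows.
\begin{itemize}
\item \textbf{Linear rate with a constant penalty.} For $0\le\theta<1$, the iterates approach a ray, $\Theta_k\to I$, and the loss decays geometrically. This includes $c=1$, where the loss of PNM is at least of order $1/k$ (Theorem \ref{thm:rate} and Remark \ref{rem:pnm}).
\item \textbf{Half of the margin.} For $0<\theta<1$, ANM attains half of the optimal margin, and its direction is within $45^\circ$ of the optimal one. Both statements hold up to an explicit error that vanishes with $\rho_0$ (Theorem \ref{thm:half}).
\item \textbf{Sharpness.} Neither constant can be improved for any $\theta\in(0,1)$, even for planar data and $x_0=0$ (Theorem \ref{thm:sharp}).
\item \textbf{All geometric schedules.} For small steps and small initial penalty, we find the worst case for every $\theta\ge0$ (Corollary \ref{cor:all}):
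\begin{center}
\begin{tabular}{l|cccc}
penalty factor & $c=1$ & $1<c<e^{1/L}$ & $c=e^{1/L}$ & $c>e^{1/L}$\\ \hline
fraction of the optimal margin & $0$ & $1/2$ & $1$ & $0$
\end{tabular}
\end{center}
\end{itemize}

\section{Notations, Assumptions and Preliminary Results}
This section fixes the notation, states the conditions on the parameters, and records three elementary facts.

\subsection{Notations \& Definitions}
We write $\|x\|_G^2=x^\top Gx$ and $R=\max_i\|a_i\|_{G^{-1}}$. The margin of $x\neq0$ is
\[
\gamma(x)=\min_i\frac{a_i^\top x}{\|x\|_G}.
\]
Let $\mathcal P=\{u: a_i^\top u\ge1\text{ for all }i\}$, and let $u^*$ be its point of least $G$-norm. The optimal margin is $\gamma^*=\gamma(u^*)=1/\|u^*\|_G\le R$. We set
\[
h=\log c,\qquad \tau=\frac1L-h=\frac{1-\theta}{L},\qquad p^*=hu^*,\qquad d_k=x_{k+1}-x_k .
\]
For $h>0$, we measure the size of the initial penalty by
\[
\delta=\frac{4R^2\rho_0f(x_0)}{Lh^2}.
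\]
If $d_k\to d_\infty\ne0$, then $x_k/k\to d_\infty$ and $\gamma(x_k)\to\gamma(d_\infty)$.

The substitution $x\mapsto RG^{1/2}x$, $a_i\mapsto G^{-1/2}a_i/R$, $\rho_k\mapsto R^2\rho_k$ preserves the form of \eqref{eq:anm} and divides all margins by $R$. \emph{Theorems are stated for general $G$ and $R$. In the lemmas and proofs we take $G=I$ and $\|a_i\|\le R=1$.}

\subsection{Assumptions}
The first assumption is in force throughout. The second is invoked where needed.

\begin{assumption}\label{a:1}
The data are separable, that is, $\mathcal P\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{a:2}
The parameters satisfy $L\ge1$, $\ 0\le\log c\le\gamma^*/(5R)$ and $R^2\rho_0f(x_0)\le1/12$.
\end{assumption}

Full steps, $L=1$, are allowed. No rank or nondegeneracy condition is placed on the data.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:exp}
If $s\le1/2$, then $0\le e^s-1-s\le\frac35s^2$.
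\end{lemma}
\begin{proof}
The ratio $(e^s-1-s)/s^2=\int_0^1(1-y)e^{sy}\,dy$ is positive and increasing. Its value at $s=1/2$ is $4\sqrt e-6<3/5$.
\end{proof}

The next lemma is the standard description of the projection onto a polyhedron.

\begin{lemma}\label{lem:proj}
Let $h>0$. A point $d\in h\mathcal P$ is the projection of $y$ onto $h\mathcal P$ if and only if $d-y=\sum_i\alpha_ia_i$ for some $\alpha_i\ge0$ with $\alpha_i(a_i^\top d-h)=0$. The projection is nonexpansive and sends $0$ to $p^*$. Moreover, $\langle d-p^*,p^*\rangle\ge0$ for all $d\in h\mathcal P$.
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $J\ne\emptyset$ and $\xi_k=\zeta_k-\sum_{j\in J}\nu_{j,k}a_j$, where $\zeta_k$ is bounded and $\nu_{j,k}\ge0$. Then $a_j^\top\xi_k$ cannot tend to $+\infty$ for all $j\in J$.
\end{lemma}
\begin{proof}
Otherwise $y_k=\xi_k-\zeta_k$ satisfies $a_j^\top y_k>0$ for all $j\in J$ and large $k$. Then $\|y_k\|^2=-\sum_j\nu_{j,k}a_j^\top y_k\le0$, so $y_k=0$, a contradiction.
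\end{proof}

\section{Moving Wall Formulation}
In this section we rewrite ANM as an autonomous system and describe its motion when all forces are small.

\subsection{An Autonomous Form of ANM}

\begin{lemma}\label{lem:nf}
Put $\lambda_{i,k}=\frac{\rho_k}{m}e^{-a_i^\top x_k}$. The ANM iterates satisfy
\begin{equation}\label{eq:nf}
d_k-d_{k-1}=\sum_i\lambda_{i,k}(\tau+s_{i,k})a_i,\qquad
\lambda_{i,k+1}=\lambda_{i,k}e^{s_{i,k}},\qquad s_{i,k}:=h-a_i^\top d_k .
\end{equation}
The first equation is equivalent to
\begin{equation}\label{eq:explicit}
d_k-d_{k-1}=\Big(I+\sum_i\lambda_{i,k}a_ia_i^\top\Big)^{-1}\sum_i\lambda_{i,k}\Big(\frac1L-a_i^\top d_{k-1}\Big)a_i .
\end{equation}
\end{lemma}
\begin{proof}
We have $\rho_k\nabla f(x_k)=-\sum_i\lambda_{i,k}a_i$ and $\rho_k\bH(x_k)=\sum_i\lambda_{i,k}a_ia_i^\top$. Hence \eqref{eq:anm} reads $d_k-d_{k-1}=\sum_i\lambda_{i,k}(1/L-a_i^\top d_k)a_i$, which gives both forms. The update of $\lambda_{i,k}$ follows from its definition.
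\end{proof}

One can picture each data point as a soft wall near the hyperplane $a_i^\top x=\log(\rho_k/m)$. The growth of the penalty moves this wall forward by $h$ per iteration. The iterate is a particle with velocity $d_k$, and $s_{i,k}$ is the speed at which wall $i$ closes in on it.

We call $(d_{k-1},\lambda_k)$ the \emph{state} at time $k$ and $\lambda_{i,k}$ the \emph{weight} of wall $i$. By \eqref{eq:explicit}, the system \eqref{eq:nf} defines a continuous map of $\R^n\times[0,\infty)^m$ into itself. An \emph{orbit} is an orbit of this map from any state, with zero weights allowed. ANM is the orbit with $d_{-1}=0$ and $\lambda_{i,0}=\rho_0e^{-a_i^\top x_0}/m$. Equal data vectors can be merged by adding their weights.

\subsection{Free Flight}

\begin{lemma}\label{lem:free}
Let $\bar d$ satisfy $\bar s_i:=h-a_i^\top\bar d\ne0$ for all $i$. There are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $\|d_{k_0-1}-\bar d\|\le\varepsilon$, and $\lambda_{i,k}\le\varepsilon$ for all $i$ and $k_0\le k\le k_1$, then for these $i$ and $k$,
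\[
\|d_k-\bar d\|\le C\varepsilon,\qquad |s_{i,k}-\bar s_i|\le\tfrac12|\bar s_i| .
\]
\end{lemma}
\begin{proof}
Put $\sigma=\frac12\min_i|\bar s_i|$, $K=1/L+\|\bar d\|+1$, $C=1+mK/(1-e^{-\sigma})$ and $\varepsilon_0=\min\{1,\sigma\}/C$. Suppose that the conclusion holds at the times $k_0,\dots,k-1$. Then each sequence $\lambda_{i,k_0},\dots,\lambda_{i,k}$ either grows or shrinks by a factor of at least $e^\sigma$ at every step. Its sum is therefore at most $\varepsilon/(1-e^{-\sigma})$. By \eqref{eq:explicit}, $\|d_l-d_{l-1}\|\le K\sum_i\lambda_{i,l}$ for $k_0\le l\le k$. Hence $\|d_k-\bar d\|\le C\varepsilon\le\sigma$, which gives both claims at time $k$.
\end{proof}

We say that a state \emph{escapes} if its orbit satisfies $\lambda_k\to0$, $d_k\to d_\infty$, and $a_i^\top d_\infty>h$ for every $i$, including those of zero weight.

\begin{lemma}\label{lem:open}
The escaping states form an open subset of $\R^n\times[0,\infty)^m$, and $d_\infty$ is continuous on this set.
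\end{lemma}
\begin{proof}
Take an escaping state with limit $\bar d$, and let $\varepsilon\le\varepsilon_0$. By continuity, there is a time $k_0$ at which the orbits of all nearby states satisfy $\|d_{k_0-1}-\bar d\|\le\varepsilon$ and $\lambda_{i,k_0}\le\varepsilon$. All $\bar s_i$ are negative. By Lemma \ref{lem:free} and induction, the weights decrease geometrically from then on and $\|d_k-\bar d\|\le C\varepsilon$. By \eqref{eq:explicit}, $d_k$ converges. The limit is within $C\varepsilon$ of $\bar d$ and satisfies $h-a_i^\top d_\infty\le\bar s_i/2<0$.
\end{proof}

\section{Main Results}
Our main tool is the energy seen by an observer who moves with velocity $p$. With $g_i(p)=a_i^\top p-h$, define
\begin{equation}\label{eq:E}
\E_k(p)=\frac12\|d_{k-1}-p\|^2+\sum_i\big(\tau+g_i(p)\big)\lambda_{i,k}.
\end{equation}
For $c=1$ and $p=0$, this is $\rho_0/L$ times the Lyapunov function of \cite{morshed}. We will show that it decreases simultaneously for all $p$ in
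\[
\mathcal B=\{p:\ \|p\|\le1/4,\ \ g_i(p)\ge0\text{ for all }i\}.
\]
If $h\le\gamma^*/5$, then $\mathcal B$ contains $p^*$ and $\hat p=\gamma^*u^*/4$, and
\begin{equation}\label{eq:pp}
\|p^*\|=h/\gamma^*\le1/5,\qquad g_i(\hat p)\ge\gamma^*/20 .
\end{equation}
We call a state \emph{admissible} if its energy at $p^*$ is at most $1/8$. Three lemmas precede the theorems.

\begin{lemma}\label{lem:energy}
Let $L\ge1$, $0\le h\le\gamma^*/5$ and $\tau\ge0$. Along the orbit of an admissible state, all states are admissible and $s_{i,k}\le1/2$. Moreover, for every $p\in\mathcal B$,
\begin{equation}\label{eq:diss}
\E_{k+1}(p)\le\E_k(p)-\frac12\|d_k-d_{k-1}\|^2-\frac14\sum_i\lambda_{i,k}s_{i,k}^2-\tau\sum_ig_i(p)\lambda_{i,k}.
\end{equation}
\end{lemma}
\begin{proof}
We abbreviate $\lambda_i=\lambda_{i,k}$, $s_i=s_{i,k}$ and $g_i=g_i(p)$. Since $a_i^\top(d_k-p)=-(g_i+s_i)$, equation \eqref{eq:nf} gives
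\begin{equation}\label{eq:kin}
\frac12\|d_k-p\|^2=\frac12\|d_{k-1}-p\|^2-\frac12\|d_k-d_{k-1}\|^2-\sum_i\lambda_i(\tau+s_i)(g_i+s_i).
\end{equation}
Adding the change $\sum_i(\tau+g_i)\lambda_i(e^{s_i}-1)$ of the second term of \eqref{eq:E}, we get the identity
\begin{equation}\label{eq:id}
\E_{k+1}(p)-\E_k(p)=-\frac12\|d_k-d_{k-1}\|^2-\sum_i\lambda_i\Big[s_i^2-(\tau+g_i)(e^{s_i}-1-s_i)+\tau g_i\Big].
\end{equation}
For $p\in\mathcal B$ we have $\tau,g_i\ge0$ and $\tau+g_i\le5/4$. Therefore
\[
-(\tau+s_i)(g_i+s_i)\le\tfrac14(\tau-g_i)^2\le\tau+g_i .
\]
Suppose that $\E_k(p^*)\le1/8$. Then \eqref{eq:kin} gives $\frac12\|d_k-p^*\|^2\le\E_k(p^*)\le1/8$, and so
\[
s_i=-g_i(p^*)-a_i^\top(d_k-p^*)\le1/2 .
\]
By Lemma \ref{lem:exp}, $(\tau+g_i)(e^{s_i}-1-s_i)\le\frac34s_i^2$ for every $p\in\mathcal B$. Thus \eqref{eq:id} implies \eqref{eq:diss}. In particular $\E_{k+1}(p^*)\le1/8$, and the lemma follows by induction.
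\end{proof}

\begin{lemma}\label{lem:start}
Let Assumption \ref{a:2} hold and $\theta\le1$. The initial state of ANM is admissible, and $\sum_i\lambda_{i,k}\le3/\gamma^*$ for all $k$. If $h>0$, then also
\begin{equation}\label{eq:ball}
\|d_k-p^*\|^2\le2\E_0(p^*)\le(1+\delta)\|p^*\|^2\qquad\text{for all }k .
\end{equation}
\end{lemma}
\begin{proof}
Since $d_{-1}=0$ and $\sum_i\lambda_{i,0}=\rho_0f(x_0)$, we have
\[
\E_0(p)\le\tfrac12\|p\|^2+(1/L+\|p\|)\rho_0f(x_0).
\]
This gives $\E_0(p^*)\le\frac1{50}+\frac1{10}<\frac18$ and $\E_0(\hat p)\le\frac1{32}+\frac5{48}<\frac3{20}$. By \eqref{eq:pp} and Lemma \ref{lem:energy}, $\frac{\gamma^*}{20}\sum_i\lambda_{i,k}\le\E_k(\hat p)\le\frac3{20}$. Next, $h\le1/L$ and $\gamma^*\le1$ imply $1/L+\|p^*\|\le2/(L\gamma^{*2})$. This proves the second inequality in \eqref{eq:ball}. The first follows from $\E_{k+1}(p^*)\le\E_0(p^*)$.
\end{proof}

\begin{lemma}\label{lem:escape}
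Let $L\ge1$, $0\le h\le\gamma^*/5$ and $\tau>0$. Along the orbit of an admissible state, $\lambda_k\to0$ and $d_k\to d_\infty$. The limit satisfies $a_i^\top d_\infty>h$ for every $i$ with $\lambda_{i,0}>0$.
\end{lemma}
\begin{proof}
Walls of zero weight exert no force, and we ignore them. Summing \eqref{eq:diss} with $p=\hat p$ gives $\sum_k\sum_i\lambda_{i,k}<\infty$. The $d_k$ are bounded, so by \eqref{eq:nf} they converge. Since $\lambda_{i,k}\to0$, the limit of $s_{i,k}$ cannot be positive. Hence $a_i^\top d_\infty\ge h$.

Suppose that $J=\{j:a_j^\top d_\infty=h\}$ is nonempty, and put $\xi_k=\sum_{l=0}^{k-1}(d_l-d_\infty)$. For $j\in J$ we have $\lambda_{j,k}=\lambda_{j,0}e^{-a_j^\top\xi_k}$, so $a_j^\top\xi_k\to+\infty$. On the other hand,
\begin{equation}\label{eq:xi}
\xi_k=-\sum_{l=0}^{k-1}\ \sum_{l'>l}\ \sum_i\lambda_{i,l'}(\tau+s_{i,l'})a_i .
\end{equation}
For $i\notin J$ the weights decay geometrically, so these terms contribute a bounded sequence. For $j\in J$ we have $s_{j,l'}\to0$, so the coefficient of $a_j$ is positive for all but finitely many $l'$. The exceptional terms also contribute a bounded sequence. This contradicts Lemma \ref{lem:cone}.
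\end{proof}

\begin{theorem}[Linear rate]\label{thm:rate}
Let Assumption \ref{a:2} hold and $0\le\theta<1$. There are $d_\infty,\bar x\in\R^n$ and $q\in(0,1)$ such that
\[
x_k=k\,d_\infty+\bar x+O(q^k),\qquad \kappa:=\min_ia_i^\top d_\infty>\log c .
\]
Moreover, $e^{\kappa k}f(x_k)$ has a finite positive limit and $\Theta_k\to I$. For $c=1$, the same holds if $e^{-z}$ is replaced in \eqref{eq:f} by the logistic loss $\phi(z)=\log(1+e^{-z})$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:start} and \ref{lem:escape}, every $s_{i,k}$ has a negative limit. Hence $\lambda_k=O(q^k)$ for some $q<1$. Summing \eqref{eq:nf} twice gives the expansion of $x_k$, and substituting it into \eqref{eq:f} gives the limit of $e^{\kappa k}f(x_k)$. Also $\rho_k\bH(x_k)=\sum_i\lambda_{i,k}a_ia_i^\top\to0$, so $\Theta_k\to I$.

Now take the logistic loss and $\rho_k=\rho$. We use $0<\phi''\le-\phi'\le\phi$ and $|\phi'''|\le\phi''$. The update is
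\begin{equation}\label{eq:logi}
d_k-d_{k-1}=\frac\rho m\sum_i\Big(-\frac1L\phi'(a_i^\top x_k)-\phi''(a_i^\top x_k)\,a_i^\top d_k\Big)a_i .
\end{equation}
Put
\[
E_k=\tfrac12\|d_{k-1}\|^2+\tfrac\rho Lf(x_k),\qquad D_k=d_k^\top\bH(x_k)d_k,\qquad W_k=-\tfrac1m\textstyle\sum_i\phi'(a_i^\top x_k).
\]
If $E_k\le1/12$, then \eqref{eq:anm} gives $\|d_k\|\le\|d_{k-1}\|+\frac\rho Lf(x_k)\le6^{-1/2}+\frac1{12}<\frac12$. Since $\phi''(z+y)\le e^{|y|}\phi''(z)$, Taylor's formula and Lemma \ref{lem:exp} yield
\[
f(x_{k+1})\le f(x_k)+\nabla f(x_k)^\top d_k+\tfrac35D_k .
\]
Taking the inner product of \eqref{eq:logi} with $d_k$, we obtain $E_{k+1}\le E_k-\frac25\rho D_k$. As $E_0\le1/12$, induction shows that $d_k$ is bounded and $\sum_kD_k<\infty$. By the Cauchy--Schwarz inequality,
\[
\frac1\rho\langle d_k-d_{k-1},u^*\rangle\ge\frac{W_k}L-\|u^*\|\sqrt{W_kD_k}\ge\frac{W_k}{2L}-\frac L2\|u^*\|^2D_k .
\]
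Thus $\sum_kW_k<\infty$. Consequently $d_k$ converges and $a_i^\top x_k\to+\infty$ for all $i$.

Let $J=\{j:a_j^\top d_\infty=0\}$. In \eqref{eq:logi}, the coefficients with index in $J$ are eventually positive, and the others decay geometrically. As in \eqref{eq:xi}, Lemma \ref{lem:cone} applied to $\xi_k=x_k-x_0-kd_\infty$ shows that $J$ is empty. The remaining claims follow as before, because $\phi(z)\sim e^{-z}$ as $z\to\infty$.
\end{proof}

\begin{remark}\label{rem:pnm}
PNM with a constant penalty satisfies $\|x_{k+1}-x_k\|\le\rho f(x_k)/L$. For either loss this gives $f(x_{k+1})\ge f(x_k)e^{-\rho f(x_k)/L}$. If $f(x_k)\to0$, it follows that $1/f(x_{k+1})\le1/f(x_k)+O(1)$, and so $f(x_k)=\Omega(1/k)$. The multiplier update therefore turns a sublinear rate into a linear one.
\end{remark}

\begin{theorem}[Half of the margin]\label{thm:half}
Let Assumption \ref{a:2} hold and $0<\theta<1$. Then, with angles measured in the $G$-inner product,
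\[
\gamma(d_\infty)\ge\frac{\gamma^*}{1+\sqrt{1+\delta}},\qquad \angle(d_\infty,u^*)\le\arctan\sqrt{1+\delta}.
\]
If $x_0=0$ and $k>k_*:=\frac1h\log\frac{3m}{R\gamma^*\rho_0}$, then
\[
\gamma(x_k)\ge\Big(1-\frac{k_*}k\Big)\frac{\gamma^*}{1+\sqrt{1+\delta}} .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:ball}, $\|d_k\|\le(1+\sqrt{1+\delta})h/\gamma^*$ for all $k$. Together with $a_i^\top d_\infty>h$, this gives the first bound. By Lemma \ref{lem:proj}, the component of $d_\infty$ along $p^*$ is at least $\|p^*\|$. By \eqref{eq:ball}, its orthogonal component has norm at most $\sqrt{1+\delta}\,\|p^*\|$. This gives the angle. Finally, $\lambda_{i,k}\le3/\gamma^*$ means that $a_i^\top x_k\ge h(k-k_*)$, while $\|x_k\|\le k(1+\sqrt{1+\delta})h/\gamma^*$.
\end{proof}

One might expect the friction term in \eqref{eq:diss} to improve these bounds as $\theta$ approaches $1$. It does not. In the next proof, the particle is turned around by many grazing collisions, which together dissipate almost no energy. The geometry is the familiar one in which many small projections rotate a vector with little loss of length.

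\begin{theorem}[Sharpness]\label{thm:sharp}
Let $G=I$, $\Phi\in(\pi/2,\pi)$ and $\epsilon>0$. There are vectors $a_1,\dots,a_N\in\R^2$ with $R=1$ and the following property. Let $L\ge1$ and $c$ satisfy $\log c\le\gamma^*/5$ and $0<\theta<1$. For every sufficiently small $\rho_0$, one can repeat each $a_j$ a positive number of times so that ANM started at $x_0=0$ satisfies
\[
\Big|\frac{\gamma(d_\infty)}{\gamma^*}-\frac1{2\sin(\Phi/2)}\Big|\le\epsilon,\qquad
\Big|\angle(d_\infty,u^*)-\frac{\pi-\Phi}2\Big|\le\epsilon .
\]
Letting $\Phi\to\pi$ and $\Phi\to\pi/2$ shows that the constants $1/2$ and $45^\circ$, respectively, are optimal.
\end{theorem}
\begin{proof}
Put $\bt(\varphi)=(-\cos\varphi,\sin\varphi)$ and $\bn(\varphi)=(\sin\varphi,\cos\varphi)$. These vectors are orthonormal, and
\begin{equation}\label{eq:rot}
\bt(\psi)=\cos(\psi-\varphi)\,\bt(\varphi)+\sin(\psi-\varphi)\,\bn(\varphi).
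\end{equation}
Let $\alpha=\Phi/N$ and $\varphi_j=(j-\frac12)\alpha$, with $N$ so large that $\varphi_N>\pi/2$. Define
\[
b=\min_{1\le j\le N}\sin\varphi_j,\qquad a_j=b\,(1,\cot\varphi_j)=\frac{b}{\sin\varphi_j}\,\bn(\varphi_j),\qquad j=1,\dots,N .
\]
The point $(1/b,0)$ makes every constraint of $\mathcal P$ tight and is a positive combination of $a_1$ and $a_N$. Hence $u^*=(1/b,0)$, $\gamma^*=b$ and $g_j(p^*)=0$.

We describe a velocity $d$ by its \emph{relative velocity} $z=(d-p^*)/\|p^*\|$. Rest corresponds to $z=\bt(0)$, and
\begin{equation}\label{eq:rel}
a_j^\top d=h\Big(1+\frac{\langle\bn(\varphi_j),z\rangle}{\sin\varphi_j}\Big).
\end{equation}
For $1\le j\le N$, define the open set
\[
Z_j=\{\ell\,\bt(\psi):\ \ell>\cos^j\alpha,\ \ \varphi_j<\psi<\varphi_{j+1}\}.
\]
If $z\in Z_j$, then \eqref{eq:rot} and \eqref{eq:rel} give
\begin{equation}\label{eq:signs}
a_i^\top d>h\quad\text{for }i\le j,\qquad a_{j+1}^\top d<h\quad\text{if }j<N .
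\end{equation}
We will switch the walls on one at a time. Lemmas \ref{lem:energy} and \ref{lem:escape} are applied to the system of all $N$ walls, with zero weights on the unused ones. Lemmas \ref{lem:free} and \ref{lem:open} are applied to the system of the walls introduced so far.

\smallskip
\emph{Step 1: one collision.} Let $\bar z=\ell\,\bt(\psi)\in Z_j$ with $1\le j<N$, or let $j=0$, $\ell=1$, $\psi=0$. We claim that there is $\varepsilon_1>0$ with the following property. If an admissible state has $\|z-\bar z\|\le\varepsilon_1$, $0<\lambda_{j+1}\le\varepsilon_1$, and all other weights zero, then its limiting relative velocity $z_\infty$ lies in $Z_{j+1}$.

Put $\beta=\varphi_{j+1}-\psi\in(0,\alpha)$, and write $z_\infty=T\,\bt(\varphi_{j+1})+U\,\bn(\varphi_{j+1})$. The force is always parallel to $\bn(\varphi_{j+1})$, so $T=\ell\cos\beta+O(\varepsilon_1)$. By Lemma \ref{lem:energy},
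\[
T^2+U^2\le\|z\|^2+2\tau\lambda_{j+1}/\|p^*\|^2=\ell^2+O(\varepsilon_1).
\]
Hence $U^2\le\ell^2\sin^2\beta+O(\varepsilon_1)$. By Lemma \ref{lem:escape} and \eqref{eq:rel}, $U>0$. For small $\varepsilon_1$ we obtain $T>\cos^{j+1}\alpha$ and $0<U/T<\tan\alpha$, which proves the claim.

\smallskip
\emph{Step 2: ordering the collisions.} Fix $\rho_0\le1/12$ below the value of $\varepsilon_1$ for $j=0$, and so small that $\delta\le1/N$. As in Lemma \ref{lem:start}, every state at rest with total weight $\rho_0$ is admissible. We show by induction on $j$ that there are positive weights on the first $j$ walls, with sum $\rho_0$, whose orbit from rest has limiting relative velocity in $Z_j$. Step 1 gives the case $j=1$.

Let $\lambda\in\R^j$ be such a vector of weights, with limit $\bar d$ and relative velocity $\bar z\in Z_j$. Take $\varepsilon_1$ from Step 1 for this $\bar z$. By \eqref{eq:signs}, Lemma \ref{lem:free} applies to $\bar d$ and the first $j+1$ walls. Fix $\varepsilon\le\varepsilon_0$ with $2\varepsilon\le\varepsilon_1$ and $C\varepsilon\le\varepsilon_1\|p^*\|$. Consider the orbit from rest with weights $((1-\eta)\lambda,\eta\rho_0)$. By continuity at $\eta=0$, there is a time $k_0$ such that, for all small $\eta>0$, we have $\|d_{k_0-1}-\bar d\|\le\varepsilon$ and all weights at time $k_0$ are at most $\varepsilon$.

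By Lemma \ref{lem:free} and \eqref{eq:signs}, the first $j$ weights then decay geometrically and the last one grows geometrically. This continues until the first time $k(\eta)>k_0$ at which the last weight exceeds $\varepsilon$. A weight grows by a factor of at most $e^{1/2}<2$ per step, so $k(\eta)\to\infty$ as $\eta\to0$. At time $k=k(\eta)$ we therefore have
\[
\|d_{k-1}-\bar d\|\le C\varepsilon,\qquad \varepsilon<\lambda_{j+1,k}\le2\varepsilon,\qquad \max_{i\le j}\lambda_{i,k}\to0\quad\text{as }\eta\to0 .
\]
Along a sequence $\eta\to0$, these states converge to an admissible state of the kind treated in Step 1. Its limiting relative velocity lies in $Z_{j+1}$, so by \eqref{eq:signs} it escapes from the first $j+1$ walls. By Lemma \ref{lem:open}, the limiting relative velocity also lies in the open set $Z_{j+1}$ for some $\eta>0$. This completes the induction.

\smallskip
\emph{Step 3: the margin.} Take the weights for $j=N$. By Lemma \ref{lem:open}, we may perturb them to the form $\rho_0m_j/m$, with positive integers $m_j$ of sum $m$. The orbit is then ANM from $x_0=0$ on the data set with $m_j$ copies of $a_j$.

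We have $z_\infty\in Z_N$, and $\|z_\infty\|^2\le1+1/N$ by \eqref{eq:ball}. Since $\cos^N(\Phi/N)=1-O(1/N)$, it follows that $z_\infty=\bt(\Phi)+O(1/N)$. By \eqref{eq:signs}, and by \eqref{eq:rel} with $j=N$,
\[
\frac{d_\infty}{\|p^*\|}=(1-\cos\Phi,\ \sin\Phi)+O(1/N),\qquad \min_ia_i^\top d_\infty=h\big(1+O(1/N)\big).
\]
The constants here depend only on $\Phi$. The vector $(1-\cos\Phi,\sin\Phi)$ has length $2\sin(\Phi/2)$ and makes the angle $(\pi-\Phi)/2$ with $u^*$. As $\|p^*\|=h/\gamma^*$, it suffices to take $N$ large in terms of $\Phi$ and $\epsilon$.
\end{proof}

At $\theta=1$, the term $\tau$ disappears from \eqref{eq:nf}. The total force then nearly telescopes, so the order of the collisions has almost no effect.

\begin{theorem}[Critical schedule]\label{thm:crit}
Let Assumption \ref{a:2} hold and $\theta=1$. Put $\omega=\frac\delta2+\frac{6R}{5L\gamma^*}$. Then $d_k\to d_\infty$, and
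\[
\|d_\infty-p^*\|_G\le\omega\|p^*\|_G,\qquad \gamma(d_\infty)\ge\frac{\gamma^*}{1+\omega}.
\]
\end{theorem}
\begin{proof}
Put $e_{i,k}=\lambda_{i,k}(e^{s_{i,k}}-1-s_{i,k})\ge0$. By Lemma \ref{lem:exp}, \eqref{eq:diss} and \eqref{eq:ball},
\begin{equation}\label{eq:errs}
\sum_{i,k}e_{i,k}\le\frac35\sum_{i,k}\lambda_{i,k}s_{i,k}^2\le\frac{12}5\E_0(p^*)\le\frac65(1+\delta)\|p^*\|^2 .
\end{equation}
Since $\tau=0$ and $\lambda_{i,k}s_{i,k}=\lambda_{i,k+1}-\lambda_{i,k}-e_{i,k}$, summing \eqref{eq:nf} gives
\[
d_{k-1}+y_k=\sum_i\lambda_{i,k}a_i,\qquad y_k:=\sum_i\Big(\lambda_{i,0}+\sum_{l<k}e_{i,l}\Big)a_i .
\]
By \eqref{eq:errs}, $y_k$ converges to some $y$. We have $\rho_0f(x_0)=\delta h/4\le\frac\delta4\|p^*\|$ and $\|p^*\|=1/(L\gamma^*)\le1/5$. Hence
\[
\|y\|\le\Big(\frac\delta4+\frac{6\delta}{25}+\frac6{5L\gamma^*}\Big)\|p^*\|\le\omega\|p^*\| .
\]

The sequence $(d_k,\lambda_k)$ is bounded by Lemma \ref{lem:start}, and $d_k-d_{k-1}\to0$ by \eqref{eq:diss}. Every accumulation point $(\bar d,\bar\lambda)$ therefore satisfies
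\begin{equation}\label{eq:kkt}
\bar d+y=\sum_i\bar\lambda_ia_i,\qquad \bar\lambda_i(a_i^\top\bar d-h)=0,
\end{equation}
where the second relation comes from \eqref{eq:errs}. Thus $\bar d$ is the projection of $-y$ onto the affine space $\{d:a_i^\top d=h\text{ whenever }\bar\lambda_i>0\}$. There are finitely many such points, and $d_k-d_{k-1}\to0$, so $d_k$ converges.

Since the weights are bounded, $d_\infty\in h\mathcal P$. By \eqref{eq:kkt} and Lemma \ref{lem:proj}, $d_\infty$ is the projection of $-y$ onto $h\mathcal P$. Hence $\|d_\infty-p^*\|\le\|y\|$, and both claims follow.
\end{proof}

For $\theta>1$, a wall can capture the particle. The following theorem does not need Assumption \ref{a:2}. Its hypothesis holds, for example, when the data vectors are linearly independent.

\begin{theorem}[Fast schedules]\label{thm:fast}
Let $\theta>1$, and suppose that some $\hat u$ satisfies $a_i^\top\hat u=1$ for all $i$. Then $Ld_k$ converges to a vector $u$ with
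\[
\min_ia_i^\top u=1,\qquad a_i^\top u\in\{1\}\cup[\theta,\infty)\quad\text{for every }i .
\]
\end{theorem}
\begin{proof}
Put $r_{i,k}=1/L-a_i^\top d_k=\tau+s_{i,k}$ and $D_k=\sum_i\lambda_{i,k}r_{i,k}^2$. The identity \eqref{eq:kin} holds for all parameters and all $p$. For $p=\hat u/L$, its last sum equals $D_k$. Hence $d_k$ is bounded, $d_k-d_{k-1}\to0$ and $\sum_kD_k<\infty$.

Let $\bar d$ be an accumulation point, and put $\bar r_i=1/L-a_i^\top\bar d$. If $\eta$ is small and $\|d_k-\bar d\|\le2\eta$, then $r_{i,k}\bar r_i\le2r_{i,k}^2$ for all $i$. In that case \eqref{eq:kin} gives
\[
\|d_k-\bar d\|^2-\|d_{k-1}-\bar d\|^2\le2\sum_i\lambda_{i,k}r_{i,k}(\bar r_i-r_{i,k})\le2D_k .
\]
Choose $k_0$ such that $\|d_{k_0}-\bar d\|^2+2\sum_{k>k_0}D_k\le\eta^2$, and $\|d_k-d_{k-1}\|\le\eta$ for $k>k_0$. By induction, $\|d_k-\bar d\|\le\eta$ for all $k\ge k_0$. Thus $d_k\to\bar d$. If $\bar r_i\ne0$, then $\lambda_{i,k}\to0$, which forces $a_i^\top\bar d\ge h=\theta/L$.

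It remains to show that $\min_ia_i^\top\bar d\le1/L$. By \eqref{eq:nf},
\[
\frac1L\sum_i\lambda_{i,k}r_{i,k}=D_k+\langle d_k-d_{k-1},d_k\rangle\ge\frac12\big(\|d_k\|^2-\|d_{k-1}\|^2\big).
\]
Put $Y_k=e^{k/L}f(x_k)$ and $\pi_k=e^{k/L}/\rho_k$. Then
\[
Y_{k+1}-Y_k=\pi_k\sum_i\lambda_{i,k}(e^{r_{i,k}}-1)\ge\frac L2\pi_k\big(\|d_k\|^2-\|d_{k-1}\|^2\big).
\]
The sequence $\pi_k$ is decreasing and $d_{-1}=0$, so summation by parts gives $Y_k\ge Y_0$. Hence $f(x_k)\ge e^{-k/L}f(x_0)$, which rules out $\min_ia_i^\top\bar d>1/L$.
\end{proof}

We can now collect the four regimes. Fix $\theta\ge0$ and $\epsilon>0$. Consider all runs of ANM from $x_0=0$, on all separable data sets, with
\[
L\log c=\theta,\qquad \frac{R}{L\gamma^*}\le\epsilon,\qquad LR^2\rho_0\le\epsilon .
\]
Let $\mathcal M_\epsilon(\theta)$ be the infimum over these runs of $\max\{0,\liminf_k\gamma(x_k)/\gamma^*\}$. This quantity is monotone in $\epsilon$, and we put $\mathcal M(\theta)=\lim_{\epsilon\to0}\mathcal M_\epsilon(\theta)$.

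\begin{corollary}\label{cor:all}
The worst-case fraction of the optimal margin is
\[
\mathcal M(\theta)=\begin{cases}0,&\theta=0,\\ 1/2,&0<\theta<1,\\ 1,&\theta=1,\\ 0,&\theta>1.\end{cases}
\]
The values are the same if only planar data are allowed.
\end{corollary}
\begin{proof}
Let $0<\theta\le1$. For small $\epsilon$, Assumption \ref{a:2} holds and $\delta\le4\epsilon/\theta^2$. The two middle cases therefore follow from Theorems \ref{thm:half}, \ref{thm:sharp} and \ref{thm:crit}.

Let $\theta>1$. Take $a_1=(1,0)$ and $a_2=(b,\eta)$, with $b=(1+\theta)/2$ and $\eta>0$. We do not normalize these data. Then $\gamma^*=1$. For the limit $u=(u_1,u_2)$ of Theorem \ref{thm:fast}, one of $a_1^\top u$ and $a_2^\top u$ equals $1$, and the other lies in $\{1\}\cup[\theta,\infty)$. In every case,
\[
\eta|u_2|=|a_2^\top u-b\,a_1^\top u|\ge(\theta-1)/2 .
\]
Hence $\gamma(u)\le2\eta/(\theta-1)$ for all $L$ and $\rho_0$, and we let $\eta\to0$.

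Let $\theta=0$, and fix $L\ge1$ and $\rho_0\le1/12$. Take $m-1$ copies of $(1,0)$ and one copy of $(0,1)$, with $m\ge2$. Then $\gamma^*=1/\sqrt2$, and the two coordinates evolve independently. In the first coordinate, \eqref{eq:nf} reads $1/L-d_k=(1/L-d_{k-1})/(1+\lambda_k)$, with $\lambda_0=\rho_0(m-1)/m$. This coordinate of $d_k$ thus increases, and its limit is at least $\rho_0/(3L)$. Lemma \ref{lem:energy}, applied to the second coordinate alone, bounds the limit of that coordinate by $\sqrt{2\rho_0/(Lm)}$. Hence $\gamma(d_\infty)\to0$ as $m\to\infty$.
\end{proof}

\section{Conclusion}
We have determined the worst-case margin of the Augmented Newton method for every geometric penalty schedule, in the limit of small steps and small initial penalty. A constant penalty suffices for a linear rate, but it guarantees no fixed fraction of the optimal margin. Slow geometric growth guarantees exactly one half. The factor $c=e^{1/L}$ is the only one that guarantees the whole margin, and faster growth again guarantees no fixed fraction. The positive results rest on the energies \eqref{eq:E}, which extend the Lyapunov function of \cite{morshed} to moving frames.

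Our margin theorems use the exact form of the exponential loss. For the logistic loss we have proved only the linear rate with a constant penalty, and its worst-case margin remains open. We also do not know how far the condition $\log c\le\gamma^*/(5R)$ can be relaxed.

\end{document}
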